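# A Short Convergence Proof for the Hybrid Stochastic Policy Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Pham et al. (2020) for the Proximal Hybrid Stochastic Policy Gradient Algorithm (ProxHSPGA). One pointwise inequality for the importance weight gives both the smoothness of the objective and the variance bound for the recursive estimator, with no Hessian of the objective and no Rényi divergence. Each iteration then gains the squared gradient mapping, up to a term whose sum telescopes, so there is no Lyapunov weight to tune. The algorithm, assumptions and step-sizes are unchanged. We recover the published bound, with its variance term divided by three, and the trajectory complexity $\mathcal O(\varepsilon^{-3})$.

## 1 Introduction

Policy gradient methods such as REINFORCE (Williams, 1992) estimate the gradient of the expected reward from sampled trajectories. Variance reduction lowers the number of trajectories needed by reusing earlier estimates, with importance weights correcting for the change of policy. Papini et al. (2018) introduced SVRPG on this principle, and Xu et al. (2019a) showed that it reaches an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-10/3})$ trajectories. Xu et al. (2019b) obtained $\mathcal O(\varepsilon^{-3})$ with the SARAH estimator (Nguyen et al., 2017).

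Pham et al. (2020) reached $\mathcal O(\varepsilon^{-3})$ with a single loop and a convex regularizer. Their method, ProxHSPGA, uses the hybrid estimator of Tran-Dinh et al. (2019), a relative of STORM (Cutkosky and Orabona, 2019). Their proof imports two results from Xu et al. (2019a). One bounds the Hessian of the objective. The other bounds the variance of the importance weight by a Taylor expansion of an exponentiated Rényi divergence. The proof then builds a Lyapunov function and solves two coupled conditions for its weight and the step-sizes.

The shortest analysis of a proximal hybrid method that we know is due to Liu et al. (2020); see also Xu and Xu (2020). It treats a fixed sampling distribution, assumes mean-square smoothness, and removes the averaging step. To apply it to ProxHSPGA, one would still need the two imported results and a further restriction on the step-sizes (Section 4.2). Zhang et al. (2021), Liang and Yang (2024) and Paczolay et al. (2026) prove comparable rates for other policy gradient algorithms.

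**Table 1.** The ingredients of three proofs.

| Step | Pham et al. (2020) | Liu et al. (2020) | This paper |
|---|---|---|---|
| Smooth objective | Hessian bound | assumed | first moment of (3) |
| Importance weights | Rényi divergence, Taylor expansion | not treated | second moment of (3) |
| Accumulated error | Lyapunov function, tuned weight | induction, double sum | one telescoping sum |
| Averaging step | covered | not covered | covered |

**Our approach:** The logarithm of the importance weight $\omega$ is Lipschitz in the policy parameter, as Zhang et al. (2021) also observed. We combine this with the inequality between the logarithmic and arithmetic means (Carlson, 1972),
$$|1-\omega|\le\tfrac{1+\omega}{2}\,|\log\omega|.$$
The resulting bound is affine in $\omega$, so its first two moments can be read off.

For the optimization step, we compare the stochastic proximal point with the exact one, as Reddi et al. (2016) and Liu et al. (2020) do. We first shrink the exact step by the factor $2\eta$. The only remainder is then a multiple of
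$$\|\text{gradient error}\|^2-\|\text{proximal step}\|^2.$$
This difference telescopes under the variance recursion of Tran-Dinh et al. (2019). The recursion and the idea of telescoping it are standard, and we prove what we use.

**Our contribution:**

- (a) We replace both imported results by one elementary inequality.
- (b) We prove a one-iteration estimate that is valid for every averaging weight and has no free parameter.
- (c) We deduce Theorem 4.1 of Pham et al. (2020), with a smaller constant, by one summation.

**Paper outline:** Section 2 fixes the model and Section 3 recalls the algorithm. Section 4 states the results, which are proved in Supplementary Document (Supp. Doc.) A. Supp. Doc. B is not needed for the proofs. It shows that two restrictions in our statements cannot be dropped.

## 2 Model and Problem Statement

**Model:** Take a Markov decision process with reward $\mathcal R(s,a)$, discount factor $\gamma\in[0,1)$ and horizon $H$. A policy $\pi_\theta$, with $\theta\in\mathbb R^q$, induces a density $p_\theta$ on trajectories $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. Put
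$$\mathcal R(\tau):=\sum_{h=0}^{H-1}\gamma^h\mathcal R(s_h,a_h),\qquad J(\theta):=\mathbb E_{\tau\sim p_\theta}[\mathcal R(\tau)].$$

**Classical policy gradient methods:** Fix baselines with $|b_h(s)|\le b$. The REINFORCE estimator and the importance weight are
$$g(\tau|\theta):=\sum_{h=0}^{H-1}\nabla\log\pi_\theta(a_h|s_h)\,[\mathcal R(\tau)-b_h(s_h)],$$
$$\omega(\tau|\theta,\theta'):=\frac{p_{\theta'}(\tau)}{p_\theta(\tau)}=\prod_{h=0}^{H-1}\frac{\pi_{\theta'}(a_h|s_h)}{\pi_\theta(a_h|s_h)}.$$
REINFORCE is unbiased (Williams, 1992). With a change of measure this gives, for $\tau\sim p_\theta$ and $\omega=\omega(\tau|\theta,\theta')$,
$$\mathbb E[g(\tau|\theta)]=\nabla J(\theta),\qquad \mathbb E[\omega\, g(\tau|\theta')]=\nabla J(\theta'),\qquad \mathbb E[\omega]=1. \tag{1}$$

## 3 The Hybrid Stochastic Policy Gradient Algorithm

The setting and the algorithms in this section are those of Pham et al. (2020).

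### 3.1 Composite Policy Optimization Model

Given a regularizer $Q$, which may encode constraints, the problem is
$$\max_{\theta\in\mathbb R^q}\ \{F(\theta):=J(\theta)-Q(\theta)\}. \tag{2}$$

### 3.2 Assumptions

**Assumption 3.1.** $Q$ is proper, closed and convex, and $F^*:=\sup F$ is finite.

**Assumption 3.2.** $|\mathcal R(s,a)|\le R$ for all $s,a$.

**Assumption 3.3.** For all $s,a$, the function $\theta\mapsto\log\pi_\theta(a|s)$ is twice differentiable. Its gradient has norm at most $G$ and its Hessian has norm at most $M$.

**Assumption 3.4.** $\mathrm{Var}_{\tau\sim p_\theta}[\omega(\tau|\theta,\theta')]\le W$ for the pairs $(\theta,\theta')$ that occur in the algorithm.

Define
$$C_g:=\frac{HG(R+b)}{1-\gamma},\qquad L_g:=\frac{HM(R+b)}{1-\gamma},\qquad C_0:=L_g^2+H^2G^2C_g^2\Big(1+\frac W4\Big).$$

**Lemma 3.1.** *Under Assumptions 3.2 and 3.3, we have $\|g(\tau|\theta)\|\le C_g$ and, with $\omega=\omega(\tau|\theta,\theta')$,*
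$$\|g(\tau|\theta)-\omega\,g(\tau|\theta')\|\le\Big(L_g+HGC_g\,\frac{1+\omega}{2}\Big)\|\theta-\theta'\|. \tag{3}$$
*Consequently:*

- *(a) $\nabla J$ is Lipschitz with constant $L_g+HGC_g$.*
- *(b) If $\tau\sim p_\theta$ and $\mathrm{Var}[\omega]\le W$, then $\mathbb E\|g(\tau|\theta)-\omega\,g(\tau|\theta')\|^2\le 2C_0\|\theta-\theta'\|^2$.*

From now on, $L$ is any Lipschitz constant of $\nabla J$, and $\sigma>0$ is any number with $\mathbb E_{\tau\sim p_\theta}\|g(\tau|\theta)-\nabla J(\theta)\|^2\le\sigma^2$ for all $\theta$. Both exist by Lemma 3.1. We also fix any $\overline C\ge C_0$. This includes the value used by Pham et al.,
$$\overline C=L_g^2+C_g^2H(2HG^2+M)(W+1).$$

### 3.3 Optimality Condition

The point $p=\mathrm{prox}_{\eta Q}(x)$ minimizes $Q(\cdot)+\frac1{2\eta}\|\cdot-x\|^2$. Equivalently,
$$(x-p)/\eta\in\partial Q(p). \tag{4}$$
Stationarity is measured by the gradient mapping
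$$\mathcal G_\eta(\theta):=\eta^{-1}\big[\mathrm{prox}_{\eta Q}(\theta+\eta\nabla J(\theta))-\theta\big].$$
A random point $\tilde\theta$ is $\varepsilon$-stationary if $\mathbb E\|\mathcal G_\eta(\tilde\theta)\|^2\le\varepsilon^2$.

### 3.4 Hybrid SPG Estimator

The stochastic policy gradient (SPG) estimator starts from $v_0$, the average of $g(\tau|\theta_0)$ over $N$ independent trajectories from $p_{\theta_0}$. For $t\ge1$, draw two independent batches $\mathcal B_t$ and $\widehat{\mathcal B}_t$, each of $B$ independent trajectories from $p_{\theta_t}$, and set
$$v_t:=\beta v_{t-1}+\frac{\beta}{B}\sum_{\tau\in\mathcal B_t}\Delta g(\tau|\theta_t)+\frac{1-\beta}{B}\sum_{\tau\in\widehat{\mathcal B}_t}g(\tau|\theta_t), \tag{5}$$
where $\Delta g(\tau|\theta_t):=g(\tau|\theta_t)-\omega(\tau|\theta_t,\theta_{t-1})\,g(\tau|\theta_{t-1})$.

### 3.5 The Complete Algorithm

**Algorithm 1 (ProxHSPGA).** Start from $\theta_0\in\mathrm{dom}\,Q$. For $t=0,\dots,m$, compute $v_t$ and set
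$$\widehat\theta_{t+1}:=\mathrm{prox}_{\eta Q}(\theta_t+\eta v_t),\qquad \theta_{t+1}:=(1-\alpha)\theta_t+\alpha\widehat\theta_{t+1}.$$
Return a uniformly random element $\tilde\theta$ of $\theta_0,\dots,\theta_m$.

### 3.6 Restarting Variant

**Algorithm 2.** Run Algorithm 1 for $S$ stages, each starting from the last point $\theta_{m+1}$ of the previous stage. Return a uniformly random element $\tilde\theta$ of the $S(m+1)$ iterates with index $t\le m$.

## 4 Convergence Analysis

We write
$$T:=m+1,\qquad e_t:=v_t-\nabla J(\theta_t),\qquad u_t:=\widehat\theta_{t+1}-\theta_t,$$
so that $\theta_{t+1}=\theta_t+\alpha u_t$. Assumptions 3.1–3.4 hold throughout.

### 4.1 Properties of the Hybrid SPG Estimator

The first lemma bounds the total squared error by the total squared step, plus sampling noise.

**Lemma 4.1 (Accumulated error).** *If $\beta\in[0,1)$ and $\overline C\alpha^2\le(1-\beta)B$, then*
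$$\sum_{t=0}^m\mathbb E\big[\|e_t\|^2-\|u_t\|^2\big]\le\frac{\sigma^2}{1-\beta}\Big[\frac1N+\frac{T(1-\beta)^2}{B}\Big]. \tag{6}$$

### 4.2 Complexity Estimates

The same difference is the only loss in one iteration.

**Lemma 4.2 (One iteration).** *If $\alpha\in(0,1]$ and $\eta=2/(4+L\alpha)$, then on every sample path*
$$\eta^2\|\mathcal G_\eta(\theta_t)\|^2\le\frac{F(\theta_{t+1})-F(\theta_t)}{\alpha}+\frac{\|e_t\|^2-\|u_t\|^2}{2}. \tag{7}$$

The closest earlier estimate is Lemma 2.2 of Liu et al. (2020). Carried over to the averaged update, it gives $-\|u_t\|^2$ a weight proportional to $1-L\alpha/4$. It therefore cannot absorb the error when $L\alpha\ge4$, a case that the theorem allows.

Adding the two lemmas gives the main result.

**Theorem 4.1.** *Let $B\le N(m+1)$, and run Algorithm 1 with*
$$\beta:=1-\frac{\sqrt B}{\sqrt{N(m+1)}},\qquad \alpha:=\frac{\hat c\sqrt2\,B^{3/4}}{\sqrt{3\overline C}\,[N(m+1)]^{1/4}},\qquad \eta:=\frac{2}{4+L\alpha}, \tag{8}$$
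*where $0<\hat c\le\sqrt{3/2}$ and $\alpha\le1$. Then*
$$\mathbb E\|\mathcal G_\eta(\tilde\theta)\|^2\le\frac{(4+L)^2\sigma^2}{4[BN(m+1)]^{1/2}}+\frac{(4+L)^2\sqrt{3\overline C}\,N^{1/4}}{4\hat c\sqrt2\,[B(m+1)]^{3/4}}\,\big[F^*-F(\theta_0)\big]. \tag{9}$$

**Remark 4.1.** Theorem 4.1 of Pham et al. is (9) with the first term multiplied by $3$. Its statement leaves $\hat c$ unspecified. Its proof requires $B\le N(m+1)$, $\alpha\le1$ and $\alpha\le B/(\kappa\overline C)$. For their Lyapunov weight $\kappa$, the last condition is exactly $\hat c\le1$, so our range contains theirs. Their proof also mentions the interval $\hat c\le\sqrt{3\overline C/(2B)}$, which ensures $\alpha\le1$. On that whole interval the published bound is false in general (Supp. Doc. B.2).

**Corollary 4.1.** *Fix $B$, $\hat c\in(0,\sqrt{3/2}]$ and $\tilde c>0$. Let $S=1$ for Algorithm 1, and let $1\le S=\mathcal O(\varepsilon^{-1})$ for Algorithm 2. There is a constant $\Psi_0$ such that, for all small $\varepsilon>0$, the parameters (8) with*
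$$m+1:=\Big\lceil\frac{\Psi_0^{3/2}\sigma}{SB\varepsilon^3}\Big\rceil,\qquad N:=\Big\lceil\tilde c\,\sigma^{8/3}S^{4/3}[B(m+1)]^{1/3}\Big\rceil$$
*give an $\varepsilon$-stationary output using $\mathcal O(\varepsilon^{-3})$ trajectories.*

For fixed $S$, the factor $S^{4/3}$ can be absorbed into $\tilde c$, which gives Corollary 4.1 of Pham et al. Some limit on $S$ is needed, because adding stages of fixed length and fixed batch sizes need not give convergence (Supp. Doc. B.1).

## 5 Conclusion

The guarantee for ProxHSPGA follows from the three elementary inequalities (3), (6) and (7). Only (3) uses the structure of the decision process. It does not depend on the update rule, so it can replace the Rényi divergence argument for other importance-weighted methods under the same assumptions.

---

# Supplementary Document

## A Convergence Analysis

### A.1 Proof of Lemma 3.1: The Pointwise Bound

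We have $|\mathcal R(\tau)-b_h(s_h)|\le(R+b)/(1-\gamma)$. By Assumption 3.3, $g(\tau|\cdot)$ is therefore bounded by $C_g$ and $L_g$-Lipschitz. The same assumption gives $|\log\omega|\le HG\|\theta-\theta'\|$. Since $\tanh x\le x$ for $x\ge0$,
$$|1-\omega|=(1+\omega)\tanh\frac{|\log\omega|}{2}\le\frac{1+\omega}{2}\,HG\|\theta-\theta'\|.$$
Now (3) follows from
$$g(\tau|\theta)-\omega g(\tau|\theta')=[g(\tau|\theta)-g(\tau|\theta')]+(1-\omega)g(\tau|\theta').$$

The variable $(1+\omega)/2$ has mean $1$ and second moment $1+\mathrm{Var}[\omega]/4$. Taking the mean of (3) and using (1) gives (a). Taking its mean square and using $(x+y)^2\le2x^2+2y^2$ gives (b). $\square$

### A.2 Proof of Lemma 4.1: The Accumulated Error

All second moments below are finite, by induction on $t$, because the proximal operator is Lipschitz. Let $1\le t\le m$, and let $\mathbb E_t$ be the expectation given all samples drawn before iteration $t$. By (1) and (5),
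$$e_t=\beta e_{t-1}+\frac\beta B\sum_{\mathcal B_t}(\Delta g-\mathbb E_t\Delta g)+\frac{1-\beta}{B}\sum_{\widehat{\mathcal B}_t}(g-\mathbb E_tg).$$
The $2B$ summands are conditionally independent and centered, so their variances add. Lemma 3.1(b) and $\theta_t-\theta_{t-1}=\alpha u_{t-1}$ give
$$\mathbb E\|e_t\|^2\le\beta^2\,\mathbb E\|e_{t-1}\|^2+\frac{2\beta^2\overline C\alpha^2}{B}\,\mathbb E\|u_{t-1}\|^2+\frac{(1-\beta)^2\sigma^2}{B}.$$
This also holds for $t=m+1$ if we set $e_{m+1}:=0$. The middle coefficient is at most $2\beta^2(1-\beta)\le1-\beta^2$. Hence
$$(1-\beta^2)\,\mathbb E\big[\|e_{t-1}\|^2-\|u_{t-1}\|^2\big]\le\mathbb E\|e_{t-1}\|^2-\mathbb E\|e_t\|^2+\frac{(1-\beta)^2\sigma^2}{B}.$$
Sum over $t=1,\dots,m+1$, and use $\mathbb E\|e_0\|^2\le\sigma^2/N$ and $1-\beta^2\ge1-\beta$. $\square$

### A.3 Proof of Lemma 4.2: One Iteration

The iterates stay in the convex set $\mathrm{dom}\,Q$. Drop the index $t$, and put
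$$h:=\nabla J(\theta),\qquad w:=\eta\,\mathcal G_\eta(\theta),\qquad z:=2\eta w.$$
The choice of $\eta$ gives $2\eta\le1$ and $L\alpha/2=1/\eta-2$.

By (4), $v-u/\eta\in\partial Q(\theta+u)$ and $h-w/\eta\in\partial Q(\theta+w)$. Since $Q$ is convex,
$$
\begin{aligned}
Q(\theta+u)-Q(\theta+z)&\le\langle v-u/\eta,\ u-z\rangle,\\
Q(\theta+z)-Q(\theta)&\le2\eta\,[Q(\theta+w)-Q(\theta)]\le\langle h-w/\eta,\ z\rangle.
\end{aligned}
$$
We apply the $L$-smoothness of $J$ and the convexity of $Q$, and then these two bounds:
$$
\begin{aligned}
\frac{F(\theta+\alpha u)-F(\theta)}{\alpha}
&\ge\langle h,u\rangle-\Big(\frac1\eta-2\Big)\|u\|^2-[Q(\theta+u)-Q(\theta)]\\
&\ge2\|u\|^2-2\langle u,w\rangle+2\|w\|^2-\langle e,u-z\rangle\\
&=\|w\|^2+\|u\|^2+\|u-w\|^2-\langle e,u-z\rangle.
\end{aligned}
$$
The point $u-z$ lies on the segment from $u$ to $u-w$, so
$$2\langle e,u-z\rangle\le\|e\|^2+\|u-z\|^2\le\|e\|^2+\|u\|^2+\|u-w\|^2.$$
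The lower bound above is therefore at least $\|w\|^2+\frac12(\|u\|^2-\|e\|^2)$, which is (7). $\square$

### A.4 Proof of Theorem 4.1: The Bound on the Gradient Mapping

By (8), $\overline C\alpha^2=\frac23\hat c^2(1-\beta)B\le(1-\beta)B$, so Lemma 4.1 applies. Also $T(1-\beta)^2/B=1/N$, so the right side of (6) equals $2T\sigma^2/\sqrt{BNT}$. Averaging (7) over $t$ and taking expectations gives
$$\frac{\eta^2}{T}\sum_{t=0}^m\mathbb E\|\mathcal G_\eta(\theta_t)\|^2\le\frac{\mathbb E[F(\theta_{m+1})-F(\theta_0)]}{\alpha T}+\frac{\sigma^2}{\sqrt{BNT}}. \tag{10}$$
Insert $F(\theta_{m+1})\le F^*$, $\eta^{-2}\le(4+L)^2/4$ and the value of $\alpha$ to obtain (9). $\square$

### A.5 Proof of Corollary 4.1: Trajectory Complexity

Put $n:=SBT$ and
$$\Psi_0:=\frac{(4+L)^2}{4}\Big[\frac{1}{\tilde c^{1/2}}+\frac{\sqrt{3\overline C}\,(2\tilde c)^{1/4}}{\hat c\sqrt2}\,[F^*-F(\theta_0)]\Big].$$
Then $n\ge\Psi_0^{3/2}\sigma\varepsilon^{-3}$ and $n=\mathcal O(\varepsilon^{-3})$. For small $\varepsilon$,
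$$\tilde c\,\sigma^{8/3}Sn^{1/3}\le N\le2\tilde c\,\sigma^{8/3}Sn^{1/3}.$$
In particular $NT\to\infty$ as $\varepsilon\to0$, so $B\le NT$ and $\alpha\le1$ for small $\varepsilon$.

Apply (10) to each stage, conditionally on its starting point, and average over the stages. The values of $F$ telescope, so
$$\mathbb E\|\mathcal G_\eta(\tilde\theta)\|^2\le\frac{(4+L)^2}{4}\Big[\frac{F^*-F(\theta_0)}{\alpha ST}+\frac{\sigma^2}{\sqrt{BNT}}\Big]\le\frac{\Psi_0\sigma^{2/3}}{n^{2/3}}\le\varepsilon^2.$$
The number of trajectories is at most $SN+2n=\mathcal O(S^2\varepsilon^{-1}+\varepsilon^{-3})=\mathcal O(\varepsilon^{-3})$. $\square$

## B The Restrictions on $S$ and $\hat c$

Take $H=1$, one state, no baseline, and four actions with rewards $(R,R,-R,-R)$. For $\theta=(x,y)$ and $\varphi:=x+y$, let
$$\pi_\theta:=\tfrac18\,(2+\cos\varphi,\ 2-\cos\varphi,\ 2+\sin\varphi,\ 2-\sin\varphi),\qquad Q(\theta):=\tfrac12y^2,\qquad\theta_0:=0.$$
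All probabilities lie in $[\frac18,\frac38]$, so the assumptions hold with absolute constants $G,M,W$. We take $L$ and $\sigma$ from Lemma 3.1, so both are $\mathcal O(R)$. Moreover,
$$J\equiv0,\qquad F(\theta_0)=F^*,\qquad\|\mathcal G_\eta(\theta)\|=\frac{|y|}{1+\eta}\ge\tfrac23|y|.$$

The vectors $g$, $\Delta g$ and $v_t$ are multiples of $(1,1)$, and we identify each with its scalar coefficient. For action $k$,
$$g=\pm R\,\frac{\pi_k'(\varphi)}{\pi_k(\varphi)},\qquad\Delta g=\pm R\,\frac{\pi_k'(\varphi)-\pi_k'(\varphi-d)}{\pi_k(\varphi)},$$
where $d$ is the last increment of $\varphi$. Both are centered, with $|g|\le R$ and $|\Delta g|\le R|d|$. Since $\pi_k\le\frac38$,
$$\mathbb E g^2\ge\frac{R^2}{12},\qquad\mathbb E(\Delta g)^2\ge\frac{R^2}{12}(2-2\cos d)\ge\frac{R^2}{12}\Big(d^2-\frac{d^4}{12}\Big). \tag{11}$$
With $\mu:=\alpha\eta/(1+\eta)$ and $\delta_t:=v_t-y_t$, the updates read
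$$y_{t+1}=y_t+\mu\delta_t,\qquad d_t:=\varphi_{t+1}-\varphi_t=\alpha\eta\,v_t+\mu\delta_t.$$

### B.1 Many Stages of Fixed Length

Fix $m\ge1$, $N$ and $B$. In each stage, $v_0$ is conditionally centered with variance at least $R^2/(12N)$. Hence $\mathbb Ey_1^2\ge\mu^2R^2/(12N)$ in each stage. For every $S$, it follows that
$$\mathbb E\|\mathcal G_\eta(\tilde\theta)\|^2\ge\frac{\mu^2R^2}{27N(m+1)}.$$
The error therefore does not tend to zero as $S\to\infty$.

### B.2 Large Values of $\hat c$

Take $B=1$, $N=T$ and $\hat c=\sqrt{3\overline C/2}$. Then $\alpha=T^{-1/2}$ and $\beta=1-1/T$. The published bound would give
$$T\,\mathbb E\|\mathcal G_\eta(\tilde\theta)\|^2\le\tfrac34(4+L)^2\sigma^2=\mathcal O(R^4). \tag{12}$$
Fix $R\ge10$ and let $T\to\infty$, so that $\eta\to\frac12$ and $\mu\sim\frac13T^{-1/2}$. The implied constants below may depend on $R$, but not on $t$ or $T$.

*Moments.* Write $v_{t+1}=\beta v_t+\xi_{t+1}$. The noise $\xi_{t+1}$ is conditionally centered, and
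$$|\xi_{t+1}|\le R\,(|d_t|+1/T),\qquad|d_t|\le T^{-1/2}(|v_t|+|y_t|).$$
Let $K_t:=T^{-2}+\max_{j\le t}\mathbb Ev_j^4$. Since $y_t$ is a convex combination of $0,v_0,\dots,v_{t-1}$, we have $\mathbb Ey_t^4\le K_t$, and so $\mathbb E\xi_{t+1}^4=\mathcal O(K_t/T^2)$. The inequality $(p+\xi)^4\le p^4+4p^3\xi+8p^2\xi^2+3\xi^4$ and Cauchy–Schwarz give $K_{t+1}\le(1+\mathcal O(1/T))K_t$. Also $K_0=\mathcal O(T^{-2})$, because $v_0$ averages $T$ independent bounded centered variables. Thus
$$\mathbb Ev_t^4=\mathcal O(T^{-2}),\qquad\mathbb Ed_t^4+\mathbb E\xi_{t+1}^4=\mathcal O(T^{-4}).$$
In the other direction, (11) gives $\mathbb Ev_t^2\ge\beta^{2t}R^2/(12T)\ge R^2/(90T)$ for $t\le m$.

*Tracking.* We have $\delta_{t+1}=(1-\mu)\delta_t-v_t/T+\xi_{t+1}$. Unroll this recursion and use the orthogonality of the $\xi_j$. For $t\ge T/2$,
$$(\mathbb E\delta_t^2)^{1/2}=\mathcal O\big((1-\mu)^tT^{-1/2}+T^{-3/2}\mu^{-1}+T^{-1}\mu^{-1/2}\big)=\mathcal O(T^{-3/4}).$$
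For these $t$, it follows that $\mathbb Ey_t^2=(1+o(1))\,\mathbb Ev_t^2$ and $\mathbb Ed_t^2=(1+o(1))\,\mathbb Ev_t^2/(4T)$.

*Growth.* By (11) and the independence of the two batches, for $T/2\le t<m$,
$$\mathbb Ev_{t+1}^2\ge\beta^2\,\mathbb Ev_t^2+\frac{\beta^2R^2}{12}\,\mathbb E\Big[d_t^2-\frac{d_t^4}{12}\Big]=\Big(1+\frac{R^2/48-2+o(1)}{T}\Big)\mathbb Ev_t^2.$$
Iterating, and keeping only the output indices $t\ge3T/4$, we get
$$\liminf_{T\to\infty}\ T\,\mathbb E\|\mathcal G_\eta(\tilde\theta)\|^2\ge\frac{R^2}{810}\exp\Big(\frac{R^2}{192}-\frac12\Big).$$
For large $R$ this contradicts (12). So $\hat c$ must be restricted beyond the requirement $\alpha\le1$.
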